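# APPROXIMATE STRATIFICATION AND A SARD THEOREM FOR WEAK SHARP LOCAL MINIMIZERS IN SMOOTH NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the solution set of a nonlinear program near a weak sharp local minimizer of arbitrary finite order $m$. The data are of class $C^\infty$ but need not be analytic, and the constraints are assumed to admit a local error bound. We prove that the solution set is a union of finitely many pieces. Along each piece it agrees locally, up to an error of any prescribed finite order, with a bi-Lipschitz image of the product of a smooth manifold and a semialgebraic set. We also prove a Sard theorem: when further smooth constraints are added, the surviving solutions are weak sharp of every order greater than $m$, for all right-hand sides outside a set of codimension at least one. Examples show that neither the error term nor the loss of order can be removed.

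**Keywords:** weak sharp minimizer; Hölder error bound; contingent cone; Mordukhovich normal cone; Lipschitz stratification; Sard theorem.

**2020 AMS Subject Classification:** 49J52; 90C30; 14P10; 58A35

## 1. Introduction

Weak sharp minima go back to Burke and Ferris [3], and their higher-order versions were studied in [19] and [21]. Studniarski [18, Theorem 3.5] characterized them by directional derivatives, under three assumptions involving the solution set $S$. The first requires the contingent and normal cones to $S$ to meet only at zero. He asked for verifiable criteria for these assumptions and identified the obstacle: in general, one has no description of $S$. The purpose of this paper is to find such a description for smooth problems.

Smoothness alone gives none, since every nonempty closed set is the solution set of a $C^\infty$ problem. Growth alone gives none either. Analytic and semialgebraic problems, on the other hand, have stratified solution sets, and they have growth of finite order by the Łojasiewicz inequality. We prove a partial converse: smoothness and growth together restore much of this geometry.

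Suppose that the data are $C^\infty$, the constraints admit a local error bound, and $x_0$ is a weak sharp local minimizer of order $m$. Then the following hold near $x_0$.

- Along each of finitely many pieces, $S$ has a bi-Lipschitz product model with a semialgebraic factor, accurate to any prescribed finite order. The factor is given explicitly by a Taylor polynomial (Theorem 3.2).
- If $l$ smooth constraints are added, the surviving solutions are weak sharp of every order greater than $m$. The exceptional right-hand sides form a set of dimension at most $l-1$ (Theorem 3.3).
- All contingent cones to $S$ are semialgebraic. They are subspaces of dimension $d=\dim S$, except on finitely many smooth manifolds of smaller dimension (Proposition 3.1 and Corollary 3.1).

The first two statements cannot be made exact (Examples 4.1 and 4.2). Example 4.1 also shows that the first assumption of [18] cannot be decided from the derivatives of the data at $x_0$. Corollary 3.2 gives a version of that assumption which holds outside a set of smaller dimension. We do not study the other two assumptions. Instead, Theorem 3.1 characterizes weak sharpness of a local minimizer without reference to $S$.

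The closest earlier result known to us is Thom's theorem [20]; see also [6]. It says that the zero set of finitely many $C^\infty$ functions satisfying a Łojasiewicz inequality has a dense open subset of manifold points. Theorem 3.2 recovers this and describes all the remaining points. For unconstrained $C^2$ problems with $m=2$, the set $S$ is a manifold [15]. Finite determinacy theorems such as [10] and [14] use lower bounds on gradients, which we do not assume. Finite-order approximation of semianalytic sets is studied in [7]. The Sard and transversality theorems of [8] and [5] assume stratifiability or semialgebraicity, and both can fail here.

Our proofs use Kuo's horn neighborhoods [10], the Jacobian extensions of Thom and Boardman [1], Lipschitz stratifications [11]–[13], and Yomdin's method of estimating near-critical values through Taylor approximation [23].

Let us fix the notation. The norm is Euclidean, $B(x,\rho)$ is a closed ball, $d_S$ is the distance function of $S$, and $P(S,x)$ is the set of points of $S$ nearest to $x$. For $x\in S$, the contingent and Ursescu cones are

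$$K(S,x):=\{y\mid \liminf_{t\to0^+}d_S(x+ty)/t=0\},\qquad k(S,x):=\{y\mid \lim_{t\to0^+}d_S(x+ty)/t=0\}.$$

The Mordukhovich normal cone $N(S,x)$ consists of the limits of $\lambda_j(z_j-s_j)$ with $z_j\to x$, $s_j\in P(S,z_j)$ and $\lambda_j>0$. All manifolds are embedded, and $\dim$ denotes Hausdorff dimension. The letter $c$ stands for a positive constant that may change from line to line.

## 2. A review of semialgebraic families and smooth zero sets

We use quantifier elimination, cell decomposition, curve selection and semialgebraic choice as presented in [2] and [4]. A *semialgebraic family* is the collection of fibers $Y_Q:=\{h\mid (Q,h)\in Y\}$ of one semialgebraic set $Y$. Families of maps are defined through their graphs.

We also use the following theorem [11]–[13]; the finite semialgebraic version is contained in [12]. A compact semialgebraic set has a finite semialgebraic Lipschitz stratification compatible with finitely many given semialgebraic subsets. For such a stratification, a Lipschitz vector field tangent to a stratum extends locally to a Lipschitz field tangent to all strata, and the flow of the extension preserves the strata.

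**Proposition 2.1.** *Let $E$ be a Euclidean space, and let $J\subset\mathbb R^a$ and $Y\subset J\times E$ be semialgebraic. Then $J$ is a finite disjoint union of connected semialgebraic $C^\infty$ manifolds $\Sigma$ with the following property. For each $Q_0\in\Sigma$, there is an $E$-valued map $\theta$, defined near $(Q_0,0)$ in $\Sigma\times E$, such that:*

(a) *$\theta(Q,0)=0$, and $\theta$ has Lipschitz constant $O(\rho)$ on the $\rho$-neighborhood of $(Q_0,0)$;*

(b) *$h\in Y_{Q_0}$ if and only if $h+\theta(Q,h)\in Y_Q$.*

**Proof.** By smooth cell decomposition and induction on $\dim J$, it suffices to treat $J=(0,1)^a$ outside a nowhere dense semialgebraic subset. Take a Lipschitz stratification of a large ball in $\mathbb R^a\times E$, compatible with $Y$ and $J\times\{0\}$. For $Q_0$ outside such a subset, the stratum through $(Q_0,0)$ is locally $\mathbb R^a\times\{0\}$.

Extend the coordinate fields of this stratum. After taking linear combinations with Lipschitz coefficients, we may write the extensions as $(e_i,\xi_i)$, where $\xi_i(Q,0)=0$. Solve

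$$u'(t)=\sum_i(Q-Q_0)_i\,\xi_i\big(Q_0+t(Q-Q_0),u(t)\big),\qquad u(0)=h,$$

and put $\theta(Q,h):=u(1)-h$. The flow preserves strata, which gives (b). On the $\rho$-neighborhood of $(Q_0,0)$, the right-hand side has Lipschitz constant $O(\rho)$ in $(Q,u)$. Gronwall's inequality gives (a). □

By (a), the map $(Q,h)\mapsto(Q,h+\theta(Q,h))$ is a bi-Lipschitz homeomorphism between neighborhoods of $(Q_0,0)$. Hence the germs of $Y_Q$ at $0$, for $Q\in\Sigma$, are all bi-Lipschitz equivalent. The conclusion persists when the partition is refined.

**Proposition 2.2.** *For each semialgebraic family and each $R>0$, there is $c$ such that:*

(a) *a set of the family that lies in $B(0,R)\subset\mathbb R^l$ and contains no ball of radius $\lambda\le1$ is covered by $c\lambda^{1-l}$ balls of radius $\lambda$, and has measure at most $c\lambda$;*

(b) *a map of the family from a ball of radius $\lambda$ in $\mathbb R^l$ into $B(0,R)$ has Lipschitz constant at most $c/\lambda$ on some smaller ball of radius $\lambda/c$.*

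**Proof.** (a) Every point of the set is within $\lambda$ of its boundary, which lies in an algebraic hypersurface of bounded degree. Apply the volume estimate for tubular neighborhoods [22].

(b) Rescale so that $\lambda=1$. The map $u$ is $C^1$ off a closed null set. On lines parallel to the axes, its components have a bounded number of intervals of monotonicity, so $\int\|u'\|\le c$. Therefore the points near which $u$ is $C^1$ and at which $\|u'\|\le c'$ fill at least half of the ball, for a suitable $c'$. By (a), they contain a ball of fixed radius. □

The next lemma is a form of the Thom–Boardman construction [1].

**Lemma 2.1.** *Let $W\subset\mathbb R^n$ be a $C^k$ manifold, let $H:W\to\mathbb R^p$ be of class $C^k$, and let $q$ be an integer with $1\le q\le k\le\infty$. Then $H^{-1}(0)$ is a union of sets $A$, whose number is bounded in terms of $n,p,q$. Each $A$ is relatively closed in a $C^{k-q+1}$ manifold $M\subset W$, and for each $x\in A$,*

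$$H(y)=o(\|y-x\|^q)\quad\text{as }y\to x,\ y\in M.$$

*If $k=\infty$, then $\|H(y)\|\le c\,d_A(y)^{q+1}$ for $y\in M$ near $x$.*

**Proof.** For $I\subset\{1,\dots,p\}$, let $W_I$ consist of the points of $W$ at which the $H_i$, $i\in I$, vanish and have linearly independent gradients along $W$. This is a $C^k$ manifold. Let $H^I:W_I\to\mathbb R^{np}$ list the gradients of all components of $H$ along $W_I$. It is of class $C^{k-1}$. If $H(x)=0$, then choosing a maximal independent set of gradients gives $I$ with $x\in W_I$ and $H^I(x)=0$.

For $q=1$, take $M=W_I$ and $A=\{x\in W_I\mid H(x)=0,\ H^I(x)=0\}$.

For $q>1$, apply induction to $H^I$, with $k-1$ and $q-1$. For each resulting pair $(A',M)$, put $A:=A'\cap H^{-1}(0)$. A point $y\in M$ near $x\in A$ is joined to $x$ by a path in $M$ of length at most $2\|y-x\|$. The derivative of $H$ along this path is $o(\|y-x\|^{q-1})$, and integration gives the required estimate.

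If $k=\infty$, all derivatives of $H|_M$ of order at most $q$ vanish on $A$. The last assertion follows from Taylor's formula at a point of $A$ nearest to $y$. □

## 3. Problems with a general constraint set

We consider the problem

$$\min\{f(x)\mid x\in C\},\qquad C:=\{x\in\mathbb R^n\mid G(x)\in D_0\}, \tag{1}$$

where $f$ and $G$ are at least $C^1$, and $D_0$ is closed and semialgebraic. This covers equality, inequality, semidefinite and complementarity constraints.

Let $S\subset C$ be a closed set on which $f$ is constant. A point $x_0\in S$ is a *weak sharp local minimizer of order* $m$ if, for some $\beta>0$,

$$f(x)-f(x_0)\ge\beta\,d_S(x)^m\quad\text{for all }x\in C\text{ near }x_0. \tag{2}$$

The definition makes sense for real orders, but the letter $m$ will always denote a positive integer. We assume that the constraints admit the error bound

$$d_C(x)\le c\,d_{D_0}(G(x))\quad\text{for all }x\text{ near }x_0. \tag{3}$$

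Define

$$\Psi(x):=(f(x)-f(x_0),G(x)),\qquad D:=(-\infty,0]\times D_0,\qquad F(x):=d_D(\Psi(x)).$$

**Lemma 3.1.** *If (2) and (3) hold, then there are $\beta>0$ and an open neighborhood $\Omega$ of $x_0$ such that*

$$F=0\ \text{ on }S,\qquad F\ge\beta\,d_S^m\ \text{ on }\Omega. \tag{4}$$

**Proof.** The first assertion is clear. For $x$ near $x_0$, choose $x'\in P(C,x)$. By (3), $\|x-x'\|\le cF(x)$, and so $f(x')-f(x_0)\le cF(x)$. Applying (2) at $x'$, we get $d_S(x)\le cF(x)+cF(x)^{1/m}\le cF(x)^{1/m}$. □

We take $\Omega$ so small that (2) holds on $C\cap\Omega$. The geometric results below use only (4), so they apply to any smooth map $\Psi$, closed semialgebraic set $D$, closed set $S$ and open set $\Omega$. Thom's setting is $D=\{0\}$. If (3) holds only with a Hölder exponent $1/q$, the proof above gives (4) with $mq$ in place of $m$.

Let $T_x^\nu\Psi(h)$ be the Taylor polynomial of degree $\nu$ of $h\mapsto\Psi(x+h)$. The function

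$$F_x^\nu(h):=d_D(T_x^\nu\Psi(h))$$

is semialgebraic in $h$. For $\Psi\in C^\nu$ we have, locally uniformly in $x$,

$$F(x+h)-F_x^\nu(h)=o(\|h\|^\nu). \tag{5}$$

For $\Psi\in C^\infty$, the error is $O(\|h\|^{\nu+1})$.

We first characterize (2) without using $S$. The iteration in the proof is a standard device for Hölder error bounds; compare [9].

**Theorem 3.1.** *Let $f,G$ be of class $C^m$, and let $x_0$ be a local minimizer for (1) at which (3) holds. Put $S:=\{x\in C\mid f(x)=f(x_0)\}$. The following are equivalent:*

(a) *$x_0$ is a weak sharp local minimizer of order $m$;*

(b) *there is $\beta>0$ such that, for every $x$ near $x_0$, some $h$ satisfies*

$$\beta\|h\|^m\le F(x),\qquad F_x^m(h)\le F(x)/2.$$

**Proof.** (a) $\Longrightarrow$ (b): Choose $h$ with $x+h\in P(S,x)$, and use (4) and (5).

(b) $\Longrightarrow$ (a): By (5), the vector $h$ satisfies $F(x+h)\le\frac34F(x)$ when $x$ is close to $x_0$. Repeat this step. The total length of the steps is at most $cF(x)^{1/m}$, so the iterates stay near $x_0$ and converge to a zero of $F$. By local minimality, this zero belongs to $S$. Thus $d_S(x)^m\le cF(x)$. For feasible $x$ near $x_0$, we have $F(x)=f(x)-f(x_0)$. □

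The next formula is related to Ward's necessary condition [21]. Here the derivative is taken of the Taylor model.

**Proposition 3.1.** *Let $\Psi\in C^m$ satisfy (4), and let $x\in S\cap\Omega$. Then*

$$K(S,x)=k(S,x)=\Big\{y\ \Big|\ \liminf_{(t,v)\to(0^+,y)}F_x^m(tv)/t^m=0\Big\}. \tag{6}$$

*In particular, $K(S,x)$ is semialgebraic and is determined by $D$ and $T_x^m\Psi$.*

**Proof.** By (5), $K(S,x)$ is contained in the last set in (6). If $y$ belongs to that set, then $(0,y,0)$ is in the closure of

$$\{(t,v,\tau)\mid t>0,\ F_x^m(tv)\le\tau t^m\}.$$

Curve selection gives $v_t\to y$, defined for all small $t>0$, with $F_x^m(tv_t)=o(t^m)$. By (4) and (5), $d_S(x+tv_t)=o(t)$. Hence $y\in k(S,x)\subset K(S,x)$. □

We now come to the main result.

**Theorem 3.2.** *Let $\Psi\in C^\infty$ satisfy (4), let $r\ge2$ be an integer, and put $\nu:=mr$. Then $S\cap\Omega$ is a union of finitely many sets $A$, each relatively closed in a $C^\infty$ manifold $M$, with the following property.*

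*For every $x\in A$, there is a coordinate subspace $E$ complementary to the tangent space $T_xM$, and a bi-Lipschitz homeomorphism $\Phi$ from a neighborhood $V$ of $(x,0)$ in $M\times E$ onto a neighborhood of $x$, such that, with*

$$X:=\{h\in E\mid F_x^\nu(h)\le\|h\|^\nu\},\qquad S^\sharp:=\Phi\big((M\times X)\cap V\big),$$

*we have:*

(a) *$\Phi(y,0)=y$, and $\Phi(y,h)-y-h$ has Lipschitz constant $O(\rho)$ on the $\rho$-neighborhood of $(x,0)$;*

(b) *$|d_S(z)-d_{S^\sharp}(z)|\le c\,d_A(z)^r$ for all $z$ near $x$;*

(c) *$K(S,x)=T_xM\oplus K(X,0)$.*

*The number of sets $A$, and the number of possible bi-Lipschitz types of the germs $(X,0)$, are bounded in terms of $n,D,m,r$ alone.*

**Proof.** *Step 1: construction of the pieces.* Let $J$ be the semialgebraic set of polynomial maps $Q$ on $\mathbb R^n$ of degree at most $\nu$ with $Q(0)\in D$. For every coordinate subspace $E$, put

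$$Y^E:=\{(Q,h)\in J\times E\mid d_D(Q(h))\le\|h\|^\nu\}.$$

Partition $J$ into finitely many manifolds $\Sigma$ for which Proposition 2.1 holds for all the sets $Y^E$. This partition depends only on $n,D,\nu$.

Write $j(y):=T_y^\nu\Psi$. The map $j$ is smooth, and $S\cap\Omega=\Omega\cap j^{-1}(J)$. For each $\Sigma$, choose a smooth retraction $\pi:U\to\Sigma$ of an open tubular neighborhood in the space of polynomial maps. On the open set $\Omega\cap j^{-1}(U)$, the zero set of $j-\pi\circ j$ is $\Omega\cap j^{-1}(\Sigma)$.

Apply Lemma 2.1 to this map with $q=\nu r$. As $\Sigma$ varies, we obtain finitely many pairs $(A,M)$ whose sets $A$ have union $S\cap\Omega$. For $x\in A$,

$$\|j(y)-\pi(j(y))\|\le c\,d_A(y)^{\nu r+1}\quad\text{for }y\in M\text{ near }x. \tag{7}$$

*Step 2: construction of the chart.* Fix $x\in A$ and a coordinate complement $E$ of $T_xM$. Then $(y,h)\mapsto y+h$ is a local diffeomorphism from $M\times E$ to $\mathbb R^n$ at $(x,0)$. Let $\theta$ be given by Proposition 2.1 for $Y^E$ and $Q_0=j(x)$, and define

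$$\Phi(y,h):=y+h+\theta(\pi(j(y)),h).$$

This map satisfies (a), so it is a bi-Lipschitz homeomorphism between neighborhoods. Since $X=Y^E_{j(x)}$, a point $y+h$ near $x$ belongs to $S^\sharp$ exactly when

$$d_D(Q(h))\le\|h\|^\nu,\qquad\text{where }Q:=\pi(j(y)). \tag{8}$$

In particular, $M\subset S^\sharp$ near $x$.

*Step 3: comparison of the two sets.* Let $z=y+h$ be near $x$, and put $\rho:=d_A(z)$. Since $A\subset M$, we have $\|h\|+d_A(y)\le c\rho$. Taylor's formula and (7) give

$$|F(z)-d_D(Q(h))|\le c\big(\|h\|^{\nu+1}+\rho^{\nu r+1}\big). \tag{9}$$

If $z\in S^\sharp$, then (8) and (9) imply $F(z)\le c\rho^\nu$. By (4), $d_S(z)\le c\rho^r$.

Now let $z\in S$. If $\|h\|\le\rho^r$, then $d_{S^\sharp}(z)\le\rho^r$, because $y\in S^\sharp$. Otherwise $\rho^{\nu r+1}\le\rho\|h\|^\nu$. Since $F(z)=0$, inequality (9) then gives

$$d_D(Q(h))\le c(\|h\|+\rho)\|h\|^\nu\le\|h\|^\nu$$

for $z$ close enough to $x$. Hence $z\in S^\sharp$. In both cases, $d_{S^\sharp}(z)\le\rho^r$.

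Finally, let $z$ be any point near $x$. Both sets contain $A$ locally, so a point $z'$ of either set nearest to $z$ satisfies $d_A(z')\le2d_A(z)$. Applying the preceding estimates at these nearest points proves (b).

*Step 4: conclusion.* Since $r\ge2$, part (b) gives $K(S,x)=K(S^\sharp,x)$, and (c) follows from (a). The bound on the number of pieces comes from Lemma 2.1. Each pair $(\Sigma,E)$ contributes one bi-Lipschitz type. □

For polynomial problems, the bounds in Theorem 3.2 do not depend on the degrees of the data. The order of growth takes the place of the degree.

We turn to the Sard theorem. Its proof needs an estimate that is uniform over all pieces and all scales.

Let $g:\mathbb R^n\to\mathbb R^l$ be smooth, let $\Gamma\subset\Omega$ be a closed ball, and let $\varepsilon\in(0,1)$. Denote by $Z_\delta$ the set of $b\in\mathbb R^l$ for which there is $x\in S\cap\Gamma$ with $\|g(x)-b\|\le\delta$, such that no $x'\in S$ satisfies

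$$\|x'-x\|\le\delta^{1-\varepsilon},\qquad\|g(x')-b\|\le\delta/2. \tag{10}$$

**Lemma 3.2.** *Let $\Psi\in C^\infty$ satisfy (4).*

(a) *For each $\eta\in(0,1)$ and all small $\delta$, the set $Z_\delta$ is covered by $c\gamma^{1-l-\eta}$ balls of radius $\gamma:=\delta^{\varepsilon/2}$, where $c$ does not depend on $\delta$.*

(b) *Let $x\in S$ and $\|g(x)-b\|\le\delta$, and put $\rho:=\delta^{1-\varepsilon}/(1-2^{\varepsilon-1})$. If $B(x,\rho)\subset\Gamma$ and $b\notin\bigcup_{i\ge0}Z_{2^{-i}\delta}$, then $B(x,\rho)$ meets $S\cap g^{-1}(b)$.*

**Proof.** Part (b) follows by iterating (10) and summing the step lengths.

To prove (a), cover $\Gamma$ by $c\gamma^{-\eta}$ balls $B(a,\tau)$ with $a\in\Gamma$ and $\tau:=\gamma^{\eta/n}$. Fix an integer $\nu\ge4mn/(\varepsilon\eta)$, so that $\tau^\nu\le\delta^{2m}$. For one of these balls, define

$$X:=\{x\in B(a,\tau)\mid F_a^\nu(x-a)\le\delta^{2m}\},\qquad R(x):=T_a^\nu g(x-a).$$

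For small $\delta$, Taylor's formula and (4) give

$$S\cap B(a,\tau)\subset X,\qquad d_S\le c\delta^2\ \text{ on }X,\qquad\|R-g\|\le\delta^2\ \text{ on }X. \tag{11}$$

Let $Z'$ be the set of $b$ for which there is $x\in X$ with $\|R(x)-b\|\le2\delta$, such that no $x'\in X$ satisfies

$$\|x'-x\|\le\delta/\gamma,\qquad\|R(x')-b\|\le\delta/4. \tag{12}$$

The sets $Z'$ are uniformly bounded and belong to a fixed semialgebraic family. If $x'$ satisfies (12), then by (11) a point of $P(S,x')$ satisfies (10) for small $\delta$. Hence $Z_\delta$ is contained in the union of the sets $Z'$ over all the balls.

Suppose that $Z'$ contains a ball of radius $\lambda$. On this ball, choose a point $x(b)$ as in the definition of $Z'$, semialgebraically in $b$ and in all parameters. Put

$$e(b):=(R(x(b))-b)/\delta.$$

The map $b\mapsto(x(b)-a,e(b))$ is bounded by $3$. By Proposition 2.2(b), it has Lipschitz constant at most $c_1/\lambda$ on some ball $B(b,\lambda/c_1)$. Here $c_1\ge1$ does not depend on $a$ or $\delta$.

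Take $\lambda=8c_1\gamma$. Since $\delta\le\gamma$, the point $b':=b-\delta e(b)$ lies in the latter ball. Moreover,

$$\|x(b')-x(b)\|\le\frac{2c_1\delta}{\lambda}\le\frac{\delta}{\gamma},\qquad
\|R(x(b'))-b\|=\delta\|e(b')-e(b)\|\le\frac{2c_1\delta^2}{\lambda}\le\frac{\delta}{4}.$$

This contradicts the choice of $x(b)$.

Thus $Z'$ contains no ball of radius $8c_1\gamma$. By Proposition 2.2(a), it is covered by $c\gamma^{1-l}$ balls of radius $\gamma$. Summing over the balls $B(a,\tau)$ completes the proof. □

**Theorem 3.3.** *Let $\Psi\in C^\infty$ satisfy (4). Let $g:\mathbb R^n\to\mathbb R^l$ be of class $C^\infty$, let $D'\subset\mathbb R^l$ be closed and semialgebraic, and put $C_b:=\{x\mid g(x)-b\in D'\}$. There is a set $Z\subset\mathbb R^l$ with $\dim Z\le l-1$ such that, for all $b\notin Z$, $\bar x\in S\cap C_b\cap\Omega$ and $\varepsilon\in(0,1)$,*

$$d_{S\cap C_b}(x)\le c\big(d_S(x)+d_{D'}(g(x)-b)\big)^{1-\varepsilon}\quad\text{for }x\text{ near }\bar x. \tag{13}$$

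*In particular, under (2) and (3), every such $\bar x$ is a weak sharp local minimizer of $f$ on $C\cap C_b$, with solution set $S\cap C_b$, of every real order greater than $m$.*

**Proof.** First let $D'=\{0\}$. Fix $\Gamma$ and $\varepsilon$, and consider the points that belong to $Z_{2^{-i}}$ for infinitely many $i$. With $\gamma_i:=2^{-i\varepsilon/2}$, the series $\sum_i\gamma_i^{s+1-l-\eta}$ converges whenever $s>l-1+\eta$. Since $\eta$ is arbitrary, Lemma 3.2(a) shows that these points form a set of dimension at most $l-1$. Let $Z$ be the union of these sets over rational $\varepsilon$ and over countably many balls $\Gamma$ whose interiors cover $\Omega$.

It suffices to prove (13) for rational $\varepsilon$. Let $b\notin Z$, and choose $\Gamma$ with $\bar x$ in its interior. For $x\in S$ near $\bar x$ with $g(x)\ne b$, take $\delta=2^{-i}$ such that $\delta/2<\|g(x)-b\|\le\delta$. Lemma 3.2(b) gives (13). For arbitrary $x$ near $\bar x$, apply this at a point of $P(S,x)$.

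For general $D'$, the set $S\times D'$ satisfies (4) on $\Omega\times\{w\mid d_{D'}(w)<1\}$, with the map $(x,w)\mapsto(\Psi(x),w)$ and the target set $D\times D'$. Apply the first case to the map $g(x)-w$, and take $w\in P(D',g(x)-b)$. The last assertion follows by combining (13) with (2). □

Together, the two theorems give a partial regularity result. Part (b) below is Thom's theorem [20] in our setting.

**Corollary 3.1.** *Let $\Psi\in C^\infty$ satisfy (4), with $S\cap\Omega\neq\emptyset$, and put $d:=\dim(S\cap\Omega)$.*

(a) *We have $d=\max_{x\in S\cap\Omega}\dim K(S,x)$. Outside finitely many $C^\infty$ manifolds of dimension less than $d$, the cone $K(S,x)$ is a $d$-dimensional subspace.*

(b) *The manifold points of $S\cap\Omega$ are dense in it.*

**Proof.** (a) By Theorem 3.2(c), $S\cap\Omega$ is covered by finitely many manifolds of dimension at most $\max\dim K(S,x)$.

Conversely, fix $x$ and suppose that $l:=\dim K(S,x)\ge1$. Since the cone is semialgebraic, there is a linear map $g:\mathbb R^n\to\mathbb R^l$ such that $g(K(S,x)\cap B(0,1/2))$ contains a ball $B_0$. Put $\nu:=9ml$ and

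$$X_t:=\{y\in B(0,1)\mid F_x^\nu(ty)\le t^\nu\}.$$

For small $t$, this set contains every $y\in B(0,1)$ with $x+ty\in S$. By Proposition 3.1, the $1$-Lipschitz functions $y\mapsto d_S(x+ty)/t$ tend to zero on $K(S,x)$, uniformly on bounded subsets. Hence the radii of balls contained in $B_0\setminus g(X_t)$ tend to zero. By Proposition 2.2(a), the set $g(x+tX_t)$ has measure at least $t^l/c$.

By (4), each point of this set is within $\delta$ of $g(S\cap B(x,2t))$, where $\delta=ct^{9l}$. Apply Lemma 3.2 with a fixed ball $\Gamma$ centered at $x$ and with $\varepsilon=\eta=1/2$. The set $\bigcup_{i\ge0}Z_{2^{-i}\delta}$ has outer measure at most $c\delta^{1/8}=o(t^l)$. All other points of $g(x+tX_t)$ belong to $g(S\cap\Gamma)$. So this image has positive measure, and $d\ge l$.

It follows that every nonempty piece in Theorem 3.2 has $\dim M\le d$. If $\dim M=d$, then Theorem 3.2(c) forces $K(X,0)=\{0\}$, so $K(S,x)=T_xM$.

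(b) The sets $A$ are finitely many and locally closed, so the union of their interiors relative to $S$ is dense in $S\cap\Omega$. Near a point of such an interior, $d_A=d_S$. Theorem 3.2(b) then gives $d_S(y)\le c\,d_S(y)^r$ for nearby $y\in M$, and hence $y\in S$. Thus $S=M$ locally. □

The first assumption of [18, Theorem 3.5] is

$$K(S,x)\cap N(S,x)=\{0\}. \tag{14}$$

Call a unit vector $v$ a *moderate normal* at $x$ if it is a limit of $(z_j-s_j)/\|z_j-s_j\|$, where $z_j\notin S$, $z_j\to x$, $s_j\in P(S,z_j)$, and $d_S(z_j)\ge\|z_j-x\|^\kappa$ for some fixed $\kappa\ge1$.

**Corollary 3.2.** *Under the assumptions of Corollary 3.1, every moderate normal at $x\in S\cap\Omega$ is orthogonal to $K(S,x)$, unless $x$ lies in a certain countable union of $C^\infty$ manifolds of dimension less than $d$.*

**Proof.** For every $r\ge2$, discard the manifolds of dimension less than $d$ in Theorem 3.2. Given a moderate normal $v$ at a remaining point $x$, use that theorem with $r>\kappa$. Then $K(S,x)=T_xM$.

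Put $t_j:=d_S(z_j)$, so that $\|z_j-x\|^r=o(t_j)$. By Theorem 3.2(b),

$$s_j=\Phi(y_j,h_j)+o(t_j),\qquad h_j\in X.$$

For $u\in T_xM$, choose $y_j'\in M$ with $y_j'=y_j+t_ju+o(t_j)$. By Theorem 3.2(a), $\Phi(y_j',h_j)=s_j+t_ju+o(t_j)$. By Theorem 3.2(b), this point is within $o(t_j)$ of $S$. Since $s_j$ is nearest to $z_j$, we obtain $\|v-u\|\ge1$ for all $u\in T_xM$. Therefore $v\perp T_xM$. □

## 4. Problems with inequality constraints

Now let

$$C=\{x\in\mathbb R^n\mid g_1(x)\le0,\dots,g_p(x)\le0\}. \tag{15}$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) at $x_0$ says that $0$ is not in the convex hull of the gradients of the active constraints. It implies (3) by [16]. So the results of Section 3 hold under MFCQ and the smoothness stated there, and the bounds in Theorem 3.2 depend only on $n,p,m,r$.

Part of the structure already appears when the data have only $m$ derivatives.

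**Theorem 4.1.** *Let $f,g_1,\dots,g_p$ be of class $C^k$, where $k\ge m$. Let $x_0$ be a weak sharp local minimizer of order $m$ of $f$ on the set (15), and let MFCQ hold at $x_0$. Then, near $x_0$, the set $S$ is a union of sets $A$, whose number is bounded in terms of $n,p,m$. Each $A$ is relatively closed in a $C^{k-m+1}$ manifold $M$, and $T_xM\subset K(S,x)$ for all $x\in A$.*

**Proof.** Put $g_0:=f-f(x_0)$. For each $I\subset\{0,\dots,p\}$ containing $0$, apply Lemma 2.1 with $q=m$ to the map $(g_i)_{i\in I}$, on the open subset of $\Omega$ where the other $g_i$ are negative. The resulting sets $A$ have union $S\cap\Omega$. For $x\in A$, we have $F(y)=o(\|y-x\|^m)$ along $M$. By (4), $d_S(y)=o(\|y-x\|)$ along $M$, which gives the inclusion. □

For $m\ge2$, no such structure follows from $C^{m-1,1}$ smoothness. Indeed, the $m$th power of the regularized distance [17, Chapter VI] to any nonempty closed set $S$ is of this class and is comparable to $d_S^m$.

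The next example shows that the error term in Theorem 3.2 is needed, and that (14) is invisible to the Taylor series of the data.

**Example 4.1.** Let $\Lambda\subset[0,1]$ be a Cantor set of positive measure. In each bounded complementary interval, choose a compactly supported smooth real function having a simple zero. Add these functions with coefficients so small that the sum $\varphi$ is $C^\infty$ and all its derivatives vanish on $\Lambda$. Consider the unconstrained minimization of

$$f(u,w):=|w^2-\varphi(u)|^2,\qquad(u,w)\in\mathbb R\times\mathbb C=\mathbb R^3,$$

with $S=f^{-1}(0)$. Factoring $w^2-\varphi(u)$ shows that $f\ge d_S^4$.

Fix $x\in\Lambda\times\{0\}$. The Taylor series of $f$ at $x$ is that of $|w|^4$, so Proposition 3.1 gives $K(S,x)=\mathbb R\times\{0\}$.

At a simple zero $u_0$ of $\varphi$, four arcs of $S$ meet. Along the arcs on which $w$ is real and nonzero, the vector $(1,-2w/\varphi'(u))$ is normal to $S$, and it tends to $(1,0)$ as $u\to u_0$. The points $(u_0,0)$ accumulate at $x$, so $(1,0)\in N(S,x)$.

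Thus (14) fails on a subset of positive length of the one-dimensional set $S$. It holds for the objective $|w|^4$, which has the same Taylor series at $x$ and the same order of growth. Hence no condition on the derivatives of the data at $x$ can characterize (14).

Furthermore, $S$ has infinitely many branch points near $x$, so its germ is not homeomorphic to any semialgebraic germ. In particular, Theorem 3.2(b) cannot be replaced by local equality of $S$ and $S^\sharp$.

Our last example shows that Theorem 3.3 is false for $\varepsilon=0$. For semialgebraic problems, that case holds by generic transversality [8], [5].

**Example 4.2.** For each integer $i\ge2$, choose finitely many disjoint closed discs of a common radius $\rho_i$ in the rectangle $(-1,2)\times(2^{-i-1},2^{-i})$. Give each disc a concentric segment of half-length $\rho_i/4$, making the angle $1/i$ with the vertical. Using staggered rows and a small enough $\rho_i$, we can arrange that the projections of these segments on the first axis cover $[0,1]$.

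In each disc, take centered orthonormal coordinates $u$ across the segment and $v$ along it, and define

$$\psi:=\delta_i\,\chi\cdot\big(\delta_i^2-u^2-4\delta_i^2v^2/\rho_i^2\big).$$

Here $\chi\ge0$ is smooth, supported in the interior of the disc, and equal to $1$ on the concentric disc of half the radius. Put $\psi=0$ elsewhere. Choose $0<\delta_i\le\rho_i/(6i)$ so small that the $C^i$ norm of $\psi$ on the $i$th rectangle is at most $2^{-i}$. Then $\psi\in C^\infty(\mathbb R^2)$.

Consider the problem

$$\min\{t\mid\psi(z)\le t,\ t\ge0\},\qquad(z,t)\in\mathbb R^2\times\mathbb R.$$

MFCQ holds everywhere, and $S=\{\psi\le0\}\times\{0\}$. The set $\{\psi>0\}$ is a union of thin ellipses. In one of them, put $a:=\delta_i(1-4v^2/\rho_i^2)^{1/2}$. Then

$$\psi=\delta_i(a^2-u^2)\ge(a-|u|)^3\ge d_{\{\psi\le0\}}^3.$$

So every point of $S$ is a weak sharp local minimizer of order $3$.

Now add the constraint $z_1=b$, for any $b\in[0,1]$. Choose $z^i$ with first coordinate $b$ on a segment of the $i$th group. The point $(z^i,\delta_i^3)$ is feasible and tends to $(b,0,0)\in S$.

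A vertical displacement of $z^i$ by at most $i\delta_i/2$ gives $|u|\le\delta_i/2$ and $|v|\le\rho_i/3$, so the displaced point stays inside the ellipse. Hence $(z^i,\delta_i^3)$ is at distance at least $i\delta_i/2$ from the new solution set, while its objective value is $\delta_i^3$. Growth of order $3$ therefore fails at $(b,0,0)$ for every $b\in[0,1]$.
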